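# The Split Exponent: A Sharp Replacement for the VC Dimension in Sequential Teaching

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansouri, Chen, Vartanian, Zhu and Singla showed that every finite class can be taught sequentially, without collusion, using at most VCD examples. The bound can be very loose, and we ask which parameter should take its place. The *split exponent* $\kappa$ of a class is the least number such that every subclass that the instances split in $n$ different ways has at most $(n+1)^\kappa$ members. It never exceeds VCD, and it can equal $1$ when VCD is arbitrarily large. We prove that $(1+o(1))\kappa$ examples suffice for a win-stay lose-shift learner. Conversely, every class has a subclass that needs $(1-o(1))\kappa$ examples under any preference function. Thus $\kappa$ is, class by class, asymptotically the best upper bound that is monotone under taking subclasses. No function of $\kappa$ bounds the complexity of batch or local learners. We show, however, that any $N$ hypotheses can be taught to a local learner with $(1+o(1))\log N/\log\log N$ examples, which is optimal including the constant.

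## 1 Introduction

Much of the theory of machine teaching compares the number of examples a teacher needs with the VC dimension (VCD). For batch models the worst-case comparison is now settled. The recursive teaching dimension (RTD) [ZLHZ11] and the non-clashing teaching dimension (NCTD) [KSZ19] are $O(\mathrm{VCD}^2)$ [HWLW17], and this is tight [HS26]. Sequential models do better. Mansouri et al. [MCV+19] let the learner's preferences depend on her current hypothesis and on her version space, and they construct a learner for whom VCD examples suffice. Their learner is *win-stay lose-shift*: she keeps a hypothesis until it is refuted.

This bound does not tell us which classes are hard. For the power set on $m$ points it gives $m$, against a lower bound of $\Omega(m/\log m)$ [MCV+19]. For parity functions on $m$ bits it also gives $m$, although we shall see that three examples suffice, for every subclass as well.

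VCD, RTD and NCTD all bound the sequential teaching complexity, and none of them grows when hypotheses are removed. We ask: *what is the best upper bound with this monotonicity property?* Our results are as follows (see also Table 1).

- The answer, up to a factor $1+o(1)$, is the split exponent $\kappa$ (§3, §4). It is the same for win-stay lose-shift, collusion-free and unrestricted preference functions.
- The learner needs both her current hypothesis and her version space. If her preferences ignore either one, the collusion-free complexity is unbounded already at $\kappa=1$ (§5.1).
- Local learners [CSM+18], whose preferences ignore the version space, nevertheless achieve the optimal bound in terms of class size. In particular, the power set has complexity $(1+o(1))m/\log m$ in all the sequential models considered here (§5.2).

| Families | $\Sigma_{\rm gvs}$ (NCTD) | $\Sigma_{\rm local}$ | $\Sigma_{\rm wsls},\ \Sigma_{\rm lvs},\ \Sigma_{\rm all}$ |
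|---|---|---|---|
| Hardest subclass of a given class | unbounded at $\kappa=1$ | unbounded at $\kappa=1$ | $(1\pm o(1))\kappa$ |
| Hardest class of size $N$ | $\Theta(\log N)$ (known) | $(1+o(1))\frac{\log N}{\log\log N}$ | $(1+o(1))\frac{\log N}{\log\log N}$ |

*Table 1: Summary of the results. The families are defined in §2.*

Besides [MCV+19] and its extended version [MCV+20], the closest work matches hypotheses to consistent samples and compares the cost with counting parameters [MSSZ22, ST25]. Those batch learners need not keep a hypothesis that remains consistent, and they see the examples themselves. Our learner sees only a version space and moves only when refuted, so a later example can erase the information in an earlier one. We control this loss with the entropy method that Gilmer [Gil22] introduced for the union-closed sets conjecture.

## 2 The Teaching Model

**The teaching domain.** We use the model of [MCV+19]. Let $\mathcal X$ be a finite set of instances and $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ a class with at least two hypotheses. For a set or sequence $Z$ of labeled examples, $\mathcal H(Z)$ denotes the set of hypotheses consistent with $Z$. Logarithms are to base 2.

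**Interaction protocol.** A learner is given by a preference function $\sigma:\mathcal H\times2^{\mathcal H}\times\mathcal H\to\mathbb R$ and an initial hypothesis $h_0$. Her version space starts as $H_0=\mathcal H$. At step $t$ the teacher presents an example $z_t$ labeled by the target $h^\star$. The learner sets $H_t=H_{t-1}\cap\mathcal H(\{z_t\})$ and announces some
$$h_t\in\arg\min_{h'\in H_t}\sigma(h';H_t,h_{t-1}).$$

**Families of preference functions.** A preference function is *collusion-free* if, once a hypothesis has been the unique minimizer, it remains so under all further examples consistent with it. We consider five families:

- $\Sigma_{\rm all}$ contains all preference functions.
- $\Sigma_{\rm lvs}$ contains the collusion-free ones.
- $\Sigma_{\rm wsls}\subseteq\Sigma_{\rm lvs}$ contains the win-stay lose-shift ones, for which $\sigma(h;H,h)<\sigma(h';H,h)$ whenever $h'\ne h$.
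- $\Sigma_{\rm local}\subseteq\Sigma_{\rm lvs}$ contains those that ignore the version space argument.
- $\Sigma_{\rm gvs}\subseteq\Sigma_{\rm lvs}$ contains those that ignore the current hypothesis.

## 3 The Complexity of Teaching a Class and Its Subclasses

### 3.1 Teaching Dimension and Its Monotone Envelope

Let $\mathrm{TD}_{\mathcal H,h_0}(\sigma)$ be the least $T\ge1$ such that the teacher can make any target the unique minimizer within $T$ steps, however earlier ties are broken. Its minimum over $\sigma\in\Sigma$ is $\Sigma\text{-TD}_{\mathcal H,h_0}$. By [MCV+19, Theorem 1], $\Sigma_{\rm gvs}\text{-TD}_{\mathcal H,h_0}=\mathrm{NCTD}(\mathcal H)$.

Sequential complexity can collapse when hypotheses are added. Take any class $G$ with $|G|\ge2$. For each $h\in G$, add an instance $x_h$ that all of $G$ labels $1$; this does not make $G$ easier than the counting bound of Lemma 1 below. Now add the all-zero hypothesis $h_0$ and the indicator $f_h$ of each $x_h$. After her current hypothesis, let the learner prefer the indicators when at $h_0$, and prefer $h$ when at $f_h$. Then $(x_h,1)$ leads to $f_h$, and a further example $(x_{h'},1)$ with $h'\ne h$ leads to $h$. So two examples suffice for the enlarged class. A monotone bound cannot benefit from such additions, which suggests the following definition.

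**Definition 1 (Monotone envelope).**
$$\Sigma\text{-TD}^*(\mathcal H)=\max\{\Sigma\text{-TD}_{G,h_0}\ :\ G\subseteq\mathcal H,\ |G|\ge2,\ h_0\in G\}.$$

The envelope is the smallest parameter that is monotone under taking subclasses and bounds $\Sigma\text{-TD}$ for every initial hypothesis. Our question is how to evaluate it.

### 3.2 The Split Exponent

**Definition 2 (Split exponent).** A *split* of a nonempty class $G$ is an unordered partition of $G$ into two nonempty sets according to the label of some instance. Let $\nu(G)$ be one plus the number of distinct splits of $G$. The *split exponent* of $\mathcal H$ is
$$\kappa(\mathcal H)=\max_{G\subseteq\mathcal H,\ |G|\ge2}\frac{\log|G|}{\log\nu(G)}.$$

One instance per split suffices to distinguish all members of $G$. Hence every nonempty $G\subseteq\mathcal H$ satisfies
$$\nu(G)\ge1+\log|G|\qquad\text{and}\qquad\nu(G)\ge|G|^{1/\kappa}.\tag{3.1}$$
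Sauer's lemma on the same instances gives $|G|\le\sum_{i\le d}\binom{\nu(G)-1}{i}\le\nu(G)^d$, where $d=\mathrm{VCD}(\mathcal H)$. Two-element subclasses have ratio $1$, so
$$1\le\kappa(\mathcal H)\le\mathrm{VCD}(\mathcal H).$$

The connection with teaching starts from a standard counting argument.

**Lemma 1.** *For every class $G$ and every $h_0\in G$, we have $\Sigma_{\rm all}\text{-TD}_{G,h_0}\ge\log|G|/\log(2\nu(G))$.*

*Proof.* Break ties by a fixed order. The learner's hypothesis after $t$ steps is then determined by the sets $G(\{z_1\}),\dots,G(\{z_t\})$. Each of these is $G$ or a side of a split, which leaves at most $2\nu(G)-1$ possibilities. If $T$ steps suffice, then $|G|\le\sum_{t=1}^T(2\nu(G)-1)^t\le(2\nu(G))^T$. ∎

## 4 Win-Stay Lose-Shift Models

### 4.1 Complexity Results

Our main theorem says that Lemma 1, applied to subclasses, is asymptotically the only obstacle.

**Theorem 2.** *Let $\kappa=\kappa(\mathcal H)$. Then*
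$$\frac{\kappa}{1+1/\log(1+\kappa)}\le\Sigma_{\rm all}\text{-TD}^*(\mathcal H)\le\Sigma_{\rm lvs}\text{-TD}^*(\mathcal H)\le\Sigma_{\rm wsls}\text{-TD}^*(\mathcal H)\le2\lceil\kappa\rceil+1.$$
*Moreover, as $\kappa\to\infty$, uniformly over all classes,*
$$\Sigma_{\rm wsls}\text{-TD}^*(\mathcal H)\le\left(1+O\left(\sqrt{\frac{\log\log\kappa}{\log\kappa}}\right)\right)\kappa.$$

The factor $2$ comes from alternating informative examples with auxiliary ones, which we call tags. To remove it, we look at the examples that refute the learner. If many of them keep a substantial share of the targets, no tag is needed. Otherwise, the examples that agree with her each remove only a small set, and we present many of them before a single tag. She then observes only the union of the removed sets. The following lemma, proved in Appendix A, shows that the union retains almost all of the information.

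**Lemma 3 (Unions of small sets).** *Let $s\ge10$ be an integer, $\delta=s^{-3}(3s)^{-s}$, and $M\ge1$. Let $\mathcal F$ be a family of subsets of a finite nonempty set $P$, each of size at most $\delta|P|$. Suppose that $|\{A\cap Q:A\in\mathcal F\}|\ge M$ for every $Q\subseteq P$ with $|Q|\ge|P|/2$. Then there are at least $M^{s-5}$ distinct sets $A_1\cup\dots\cup A_s$ with $A_1,\dots,A_s\in\mathcal F$.*

### 4.2 Constructing the Preference Function

Fix $h_0$ and an integer $T\ge1$.

**The tree.** We grow a rooted tree in which each node $v$ has a version space $V_v$ and a cost $d_v\le T$. A node may be *occupied* by a hypothesis $g_v\in V_v$. The root has version space $\mathcal H$, cost $0$ and occupant $h_0$.

A *move* at an occupied node $v$ is a sequence $Z$ of examples of which the last contradicts $g_v$ and all others agree with $g_v$. Its *outcome* is $V_v\cap\mathcal H(Z)$. When a node $v$ of cost less than $T$ is occupied, it receives one child for each distinct nonempty outcome of a move of length at most $T-d_v$. The child's version space is that outcome. Its cost is $d_v$ plus the length of a shortest move with that outcome.

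As long as an unoccupied node of cost less than $T$ has in its version space a hypothesis that occupies no node, we place that hypothesis there. When this process stops, let $W$ be the set of unplaced hypotheses. Call the nodes of cost $T$ *slots*. By construction,
$$\text{every node whose version space meets }W\text{ is occupied or is a slot.}\tag{4.1}$$

**Positions.** A *position* $p=(v,S)$ consists of an occupied node $v$ and a sequence $S$ of examples that agree with $g_v$. Its *budget* $T-d_v-|S|$ must be positive. Put $V(p)=V_v\cap\mathcal H(S)$.

Let $z$ be an example consistent with some member of $W\cap V(p)$. We *play* $z$ at $p$ as follows.

- If $z$ agrees with $g_v$, we pass to $(v,Sz)$. This is allowed when the budget is at least $2$.
- If $z$ contradicts $g_v$, we pass to the child $u$ of $v$ whose version space is $V(p)\cap\mathcal H(\{z\})$. By (4.1), either $u$ is a slot or $(u,\emptyset)$ is a position.

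A play lowers the budget by at most one. In particular, a play from budget at least $2$ leads to a position. Every slot reachable from $p$ is a descendant of $v$, and its version space lies in $V(p)$.

For nonempty $G\subseteq W\cap V(p)$, let $F(p,G)$ be the number of slots reachable from $p$ whose version space meets $G$. For nonempty $G\subseteq W$ and $t\ge0$, define
$$F_t(G)=\min\{F(p,G)\ :\ G\subseteq V(p),\ p\text{ has budget greater than }t\},$$
with $\min\emptyset=\infty$. This quantity is nondecreasing in $t$.

We also have $F_0(G)\ge1$. Indeed, any $h\in G$ differs from every occupant, so we can keep playing examples that agree with $h$ and contradict the current occupant. The cost increases each time, so we arrive at a slot containing $h$.

**Lemma 4.** *If $F_{T-1}(G)\ge|G|$ for all nonempty $G\subseteq W$, then $\Sigma_{\rm wsls}\text{-TD}_{\mathcal H,h_0}\le T$.*

*Proof.* Apply the assumption at the root, which has budget $T$. By Hall's theorem, we can place the members of $W$ in distinct slots whose version spaces contain them. Every hypothesis now occupies exactly one node.

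Set $\sigma(h;\cdot,h)=0$ for all $h$. Set $\sigma(g_u;V_u,g_v)=1$ whenever $u$ is an occupied child of $v$, and let all other values be $2$. Then $\sigma\in\Sigma_{\rm wsls}$.

To teach $g_u\ne h_0$, present a shortest move for each edge on the path from the root to $u$. These $d_u\le T$ examples are consistent with $g_u$. During each move the learner stays put until the last example. She then has a unique minimizer, namely the next occupant, because her hypothesis determines the current node and her new version space determines the child. The target $h_0$ is taught by any example consistent with it. ∎

**Tags.** Fix a position $p=(v,S)$ and a nonempty $G\subseteq W\cap V(p)$. Enumerate $\mathcal X=\{x_1,x_2,\dots\}$ and put
$$D_i=\{h\in V(p):h(x_i)\ne g_v(x_i)\},\qquad P_i=(G\cap D_i)\setminus\bigcup_{j<i}D_j.$$
Since $g_v\notin G$, the nonempty sets $P_i$ partition $G$. We call them the *parts* of $G$ at $p$. The *tag* of $P_i$ is the example $(x_i,1-g_v(x_i))$.

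Call a sequence of examples *simple* if it consists of a single example or if all its examples agree with $g_v$. The empty sequence is simple. For a part $P$, let $\mathcal A_k(P)$ be the family of nonempty sets $P\cap\mathcal H(Z)$, where $Z$ is simple and has length at most $k$.

**Lemma 5.** *Let $t,k\ge0$. If $p$ has budget greater than $t+k+1$, then*
$$F(p,G)\ge\sum_{\text{parts }P}\ \sum_{A\in\mathcal A_k(P)}F_t(A).$$

*Proof.* For each part $P_i$ and each $A\in\mathcal A_k(P_i)$, choose a sequence $Z$ that defines $A$. Play $Z$ and then the tag of $P_i$. This leads to a position $p'$ of budget greater than $t$ with $A\subseteq V(p')\subseteq D_i$. From $p'$ we reach at least $F_t(A)$ slots that meet $A$. It remains to show that such a slot determines the pair $(i,A)$.

The slot's version space lies in $D_i$ and meets $P_i$. Since $P_i$ is disjoint from $D_j$ for $j<i$, the index $i$ is the least one for which $D_i$ contains this version space.

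Now let $u$ be the child of $v$ on the path to the slot. If $Z$ is a single example contradicting $g_v$, then $V_u=V(p)\cap\mathcal H(Z)$. Otherwise $V_u=D_i\cap\mathcal H(Z)$. In both cases $A=V_u\cap P_i$. ∎

### 4.3 Proof of Theorem 2

The proof has four steps: (i) the lower bound, (ii) the bound $2\lceil\kappa\rceil+1$, (iii) an induction in which almost every example is informative, and (iv) the choice of parameters.

The middle inequalities of the theorem follow from $\Sigma_{\rm wsls}\subseteq\Sigma_{\rm lvs}\subseteq\Sigma_{\rm all}$. The upper bounds use $\kappa$ only through (3.1), which subclasses inherit. It therefore suffices to prove them for $\mathcal H$ itself and an arbitrary $h_0$. The estimates on $F_t$ below hold for every $T$, and $G$ ranges over the nonempty subsets of $W$.

***Step (i).*** Let $G_0$ attain the maximum in Definition 2, and write $\nu=\nu(G_0)\ge2$. Lemma 1 gives the lower bound $\kappa/(1+1/\log\nu)$. By (3.1), $\nu\ge1+\log|G_0|=1+\kappa\log\nu\ge1+\kappa$, which proves the first inequality.

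***Step (ii).*** Suppose that $F_t(G)\ge\varphi(|G|)$ for all $G$, where $\varphi$ is subadditive. The family $\mathcal A_1(P)$ consists of $P$ and the two sides of each split of $P$. The two sides of a split together contribute at least $\varphi(|P|)$ to the sum in Lemma 5. Hence, at a position of budget greater than $t+2$,
$$F(p,G)\ge\sum_{\text{parts }P}\nu(P)\,\varphi(|P|).$$

First take $\varphi(n)=n^\alpha$ with $0\le\alpha\le1$. By (3.1) and subadditivity,
$$F_t(G)\ge|G|^\alpha\text{ for all }G\quad\Longrightarrow\quad F_{t+2}(G)\ge|G|^{\min(1,\,\alpha+1/\kappa)}\text{ for all }G.\tag{4.2}$$
Starting from $F_0\ge1$, we get $F_{2\lceil\kappa\rceil}(G)\ge|G|$. Lemma 4 now gives the bound $2\lceil\kappa\rceil+1$.

Next take $\varphi(n)=\min(n,2^r)$. Since $\nu(P)\ge2$ unless $|P|=1$, induction on $r$ gives
$$F_{2r}(G)\ge\min(|G|,2^r).\tag{4.3}$$

***Step (iii).*** Let $s\ge10$ be an integer, let $\delta$ be as in Lemma 3, and put $L=6/\delta$. Assume that
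$$\kappa\ge2sL^s,\tag{4.4}$$
which implies $\kappa\ge4s^3$. Define
$$t_0=2\lceil\kappa/s\rceil,\qquad J=s+1+\lfloor\kappa\rfloor,\qquad\alpha_j=\Big(1-\frac9s\Big)\frac{\max(j-s-1,\,0)}{\kappa}.$$
Note that $0\le\alpha_j\le1-1/s$ for $j\le J$. We prove by induction on $j$ that
$$F_{t_0+j}(G)\ge|G|^{\alpha_j}\qquad\text{for all }G\text{ and all }0\le j\le J.\tag{4.5}$$

For $j\le s+1$ this follows from $F_0\ge1$. Let $j>s+1$, write $N=|G|$, and fix a position $p$ of budget greater than $t_0+j$ with $G\subseteq V(p)$. By (4.3) we may assume that $N>2^{\kappa/s}$. Put
$$\lambda=N^{1/\kappa},\qquad n=L\lambda^{1-3/s},\qquad\alpha'=\alpha_{j-1},\qquad\alpha''=\alpha_{j-s-1}.$$
Since $(1-9/s)(s+1)\le s-8$, it suffices to prove one of the two inequalities
$$F(p,G)\ge\lambda^{1-9/s}N^{\alpha'}\qquad\text{or}\qquad F(p,G)\ge\lambda^{s-8}N^{\alpha''}.\tag{4.6}$$

Let $\mathcal D$ be the family of distinct sets $D_i$ at $p$. Say that $D\in\mathcal D$ is *heavy* for a part $P$ if $|D\cap P|>\delta|P|$. A part is *small* if $|P|\le N^{1-1/s}$. A part that is not small is *dense* if at least $n/2$ members of $\mathcal D$ are heavy for it, and *sparse* otherwise. The parts of one of these three kinds cover at least $N/3$ members of $G$.

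*Case 1: the small parts do.* Lemma 5 with $k=0$ and the induction hypothesis give
$$F(p,G)\ge\sum_{P\text{ small}}|P|^{\alpha'}\ge\frac N3\,N^{(1-1/s)(\alpha'-1)}\ge\frac13N^{\alpha'+1/s^2}.$$
We have $N^{1/s^2}/\lambda\ge N^{1/(2s^2)}\ge2^{\kappa/(2s^3)}\ge4$. So the first inequality of (4.6) holds.

*Case 2: the dense parts do.* Each $D\in\mathcal D$ that meets $G$ is the version space of a child reached from $p$ by one play. Different sets $D$ give different children, and hence disjoint sets of slots. By the induction hypothesis,
$$F(p,G)\ge\sum_{D\in\mathcal D:\,D\cap G\ne\emptyset}|D\cap G|^{\alpha'}\ge N^{\alpha'-1}\sum_{D\in\mathcal D}|D\cap G|\ge N^{\alpha'-1}\cdot\frac n2\cdot\frac{\delta N}{3}=\lambda^{1-3/s}N^{\alpha'}.$$
Again the first inequality of (4.6) holds.

*Case 3: the sparse parts do.* Fix a sparse part $P$ and let
$$\mathcal F=\{\emptyset\}\cup\{D\cap P:\ D\in\mathcal D\text{ is not heavy for }P\}.$$
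We check the assumption of Lemma 3. Let $Q\subseteq P$ with $|Q|\ge|P|/2$. Since $N^{1/s}\ge2$, we have $|Q|\ge N^{1-2/s}$. By (3.1) and (4.4),
$$\nu(Q)\ge\log|Q|\ge\frac{\kappa}{2s}\ge L^s\qquad\text{and}\qquad\nu(Q)\ge\lambda^{1-2/s}.$$
Therefore $\nu(Q)=\nu(Q)^{1/s}\nu(Q)^{1-1/s}\ge n$.

Every split of $Q$ has a side of the form $D\cap Q$ with $D\in\mathcal D$. Together with $\emptyset$, there are thus at least $n$ distinct sets of this form. Fewer than $n/2$ members of $\mathcal D$ are heavy for $P$, so $\mathcal F$ has at least $n/2$ distinct intersections with $Q$.

Lemma 3 now gives at least $(n/2)^{s-5}$ unions $U$ of $s$ members of $\mathcal F$. Each set $P\setminus U$ has size at least $(1-s\delta)|P|\ge|P|/2$. It belongs to $\mathcal A_s(P)$, because the example $(x_i,g_v(x_i))$ agrees with $g_v$ and removes exactly $D_i$ from $V(p)$. By Lemma 5 with $k=s$, the induction hypothesis and subadditivity,
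$$F(p,G)\ge\Big(\frac n2\Big)^{s-5}\sum_{P\text{ sparse}}\Big(\frac{|P|}2\Big)^{\alpha''}\ge\Big(\frac n2\Big)^{s-5}\frac{N^{\alpha''}}6\ge\lambda^{s-8}N^{\alpha''}.$$
The last step uses $(L/2)^{s-5}\ge6$ and $(1-3/s)(s-5)\ge s-8$. This is the second inequality of (4.6), and (4.5) is proved.

***Step (iv).*** We have $\alpha_J\ge1-9/s-1/\kappa$. Applying (4.2) a further $\lceil9\kappa/s\rceil+1$ times raises the exponent to $1$. By Lemma 4,
$$\Sigma_{\rm wsls}\text{-TD}_{\mathcal H,h_0}\le t_0+J+2\lceil9\kappa/s\rceil+3\le\kappa+\frac{20\kappa}{s}+s+8.$$
The logarithm of the right side of (4.4) is $O(s^2\log s)$. For large $\kappa$ we may therefore take $s=\lfloor c\sqrt{\log\kappa/\log\log\kappa}\rfloor$, where $c>0$ is a small absolute constant. This gives the last assertion of the theorem. ∎

## 5 Local and Batch Models

### 5.1 Comparing $\Sigma_{\rm gvs}$-TD and $\Sigma_{\rm local}$-TD with $\kappa$

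The preference function of Lemma 4 uses both the current hypothesis and the version space. A single class shows that neither can be dropped. Part 2 below is an application of the rank bound for fooling sets [DHS96].

**Theorem 6.** *Let $\mathcal H$ consist of the parity functions $h_a(x)=\langle a,x\rangle$ on $\mathbb F_2^m$, and let $h_0\in\mathcal H$. Then:*

1. *$\kappa(\mathcal H)=1$, and hence $\Sigma_{\rm wsls}\text{-TD}^*(\mathcal H)\le3$;*
2. *$\Sigma_{\rm gvs}\text{-TD}_{\mathcal H,h_0}>m/10$;*
3. *$\Sigma_{\rm local}\text{-TD}_{\mathcal H,h_0}\ge\sqrt{m/\log(m+1)}$.*

*Proof.* For $G\subseteq\mathcal H$, let $E$ be the span of the differences $a-b$ with $h_a,h_b\in G$. The splits of $G$ correspond bijectively to the nonzero linear functionals on $E$. Thus $\nu(G)=|E|\ge|G|$, which proves part 1.

For a set $Z$ of at most $k$ examples, let $\chi_Z(a)$ indicate whether $h_a\in\mathcal H(Z)$. This is a polynomial of degree at most $k$ over $\mathbb F_2$. It therefore lies in a fixed space of functions of dimension $B_k=\sum_{i\le k}\binom mi$.

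If $\mathrm{NCTD}(\mathcal H)=k$, there are samples $Z_a$ of size at most $k$ such that $\chi_{Z_a}(b)\chi_{Z_b}(a)=1$ exactly when $a=b$. The matrix $(\chi_{Z_a}(b))_{a,b}$ has rank at most $B_k$, and its entrywise product with its transpose is the identity. Rank is submultiplicative under entrywise products, so $2^m\le B_k^2$. For $k\le m/10$ we have $B_k\le2^{0.47m}$. This proves part 2.

For part 3, break ties so that each current hypothesis $g$ induces a linear order on $\mathcal H$. Consider the hypotheses that come first, in this order, within $\mathcal H(Z)$ for some $Z$ with $|Z|\le t$. Choose one such $Z$ for each. Evaluated on these hypotheses, the functions $\chi_Z$ form a triangular matrix with unit diagonal. So $g$ has at most $B_t\le(m+1)^t$ possible successors at step $t$. If $T$ steps suffice for every target, then
$$2^m\le\sum_{t=1}^T(m+1)^{t(t+1)/2}\le(m+1)^{T^2}.\qquad∎$$

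### 5.2 Complexity Results

Although local learners can be much worse on a given class, they lose nothing asymptotically on the hardest classes of a given size.

**Theorem 7.** *Let $|\mathcal H|=N$, let $h_0\in\mathcal H$, and let $r\ge2$ be an integer. Some $\sigma\in\Sigma_{\rm local}\cap\Sigma_{\rm wsls}$ satisfies*
$$\mathrm{TD}_{\mathcal H,h_0}(\sigma)\le\left\lceil\frac{\log N}{\log r}\right\rceil+r.$$

The proof needs one definition and one lemma. The definition is that of an eluder sequence with a fixed base function [LKFS22].

**Definition 3 (Chain).** Let $g\in\mathcal H$ and $R\subseteq\mathcal H\setminus\{g\}$. A *$g$-chain in $R$* is a sequence $(x_1,f_1),\dots,(x_q,f_q)$ in $\mathcal X\times R$ such that each $f_i$ disagrees with $g$ on $x_i$ and agrees with $g$ on $x_1,\dots,x_{i-1}$.

The hypotheses in a chain are distinct, and a subsequence of a chain is a chain.

**Lemma 8.** *Suppose that $R$ has a $g$-chain of length $r$, and that $|R|\le r\ell$ for a positive integer $\ell$. For $I\subseteq[r]$, let $R_I$ be the set of members of $R$ that disagree with $g$ on some $x_i$ with $i\in I$. Then there is a nonempty $I$ such that $R_I$ is a disjoint union of sets $C_i\subseteq R_{\{i\}}$, $i\in I$, with $f_i\in C_i$ and $|C_i\setminus\{f_i\}|\le\ell$.*

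*Proof.* Take an inclusion-minimal nonempty $I$ with $|R_I|\le\ell|I|$. One exists because $[r]$ satisfies the inequality. Join $h\in R_I$ to $i\in I$ when $h\in R_{\{i\}}$.

Let $B\subseteq R_I$ be nonempty, with neighborhood $K\subseteq I$. If $K=I$, then $|B|\le\ell|K|$. Otherwise $B$ is disjoint from $R_{I\setminus K}$, and minimality gives
$$|B|\le|R_I|-|R_{I\setminus K}|<\ell|I|-\ell|I\setminus K|=\ell|K|.$$
By Hall's theorem, we can assign the members of $R_I$ to neighbors so that each $i$ receives at most $\ell$ of them. Finally, reassign each $f_i$ with $i\in I$ to $i$. ∎

*Proof of Theorem 7.* We prove the following claim by induction on $k\ge0$.

> Let $g\in G\subseteq\mathcal H$ with $|G\setminus\{g\}|\le r^k$. We can choose a linear preference order for each member of $G$, with that member first, so that the following holds. Starting at $g$ with any version space containing $G$, the learner can be taught any target in $G\setminus\{g\}$ in at most $k+r$ steps.

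The theorem follows by taking $G=\mathcal H$ and $g=h_0$, since $h_0$ itself needs one example.

***Step (i): partition.*** Start with $R=G\setminus\{g\}$. While $R$ has a $g$-chain of length $r$, apply Lemma 8 with $\ell=r^{k-1}$ and remove $R_I$ from $R$. For $k=0$ this never happens. Let $R^*$ be the set that remains.

Concatenate the selected subchains, and renumber them as $(x_1,f_1),\dots,(x_q,f_q)$, with associated sets $C_1,\dots,C_q$. After each removal, all remaining hypotheses agree with $g$ on the instances selected so far. So the concatenation is a $g$-chain, and all of $R^*$ agrees with $g$ on $x_1,\dots,x_q$.

***Step (ii): preferences.*** The order at $g$ lists $g$ first, then $R^*$ by decreasing Hamming distance from $g$, then $f_q,\dots,f_1$, and then all other hypotheses. The orders for members of $C_i$ come from the induction hypothesis applied to $f_i\in C_i$. These choices do not conflict, because the sets $C_i$ are disjoint. Each member of $R^*$ receives any order that begins with itself.

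***Step (iii): teaching.*** If $h^\star\in C_i$, present $(x_i,1-g(x_i))$. This eliminates $g$, all of $R^*$, and $f_{i+1},\dots,f_q$, and it keeps all of $C_i$. The learner therefore moves to $f_i$, and at most $k-1+r$ further steps are needed.

If $h^\star\in R^*$, repeatedly present an example on which $h^\star$ and $g$ agree and which eliminates a surviving member of $R^*$. The learner stays at $g$. These instances, paired with hypotheses they eliminate, form a $g$-chain in $R^*$. So the process stops after at most $r-1$ examples.

At that point, every survivor in $R^*$ agrees with $g$ wherever $h^\star$ does. Every such survivor other than $h^\star$ is thus strictly closer to $g$, and comes after $h^\star$ in the order. One example on which $h^\star$ and $g$ differ now moves the learner to $h^\star$. ∎

**Corollary 9.** *Let $\Sigma$ be any of $\Sigma_{\rm local}$, $\Sigma_{\rm wsls}$, $\Sigma_{\rm lvs}$ and $\Sigma_{\rm all}$. For arbitrary initial hypotheses:*

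1. *the largest value of $\Sigma\text{-TD}$ over classes of size $N$ is $(1+o(1))\log N/\log\log N$;*
2. *the power set on $m$ points has $\Sigma\text{-TD}=(1+o(1))\,m/\log m$;*
3. *the product of $k$ copies of a fixed class $\mathcal H$ on disjoint domains has $\Sigma\text{-TD}=(1+o(1))\,k\log|\mathcal H|/\log k$.*

*Proof.* For the upper bounds, take $r=\lceil\log N/(\log\log N)^2\rceil$ in Theorem 7, where $N$ is the size of the class. For the lower bounds, use Lemma 1 and the fact that $\nu$ is at most one plus the number of instances. In part 1, apply this to any $N$ hypotheses on $\lceil\log N\rceil$ instances. ∎

## 6 Discussion and Conclusion

Theorem 2 explains both why VCD bounds sequential teaching and why the bound can be loose. Only the consequence $|G|\le\nu(G)^{\mathrm{VCD}}$ of Sauer's lemma matters. Adding instances can increase VCD, but it cannot increase $\kappa$. If we also allow instances to be deleted, VCD reappears up to a logarithmic factor, since the restriction to a shattered set of size $d$ has $\kappa\ge d/\log(d+1)$.

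Corollary 9 shows that the $\Omega(m/\log m)$ bound of [MCV+19] for the power set is tight, already for local learners. It also bears on additivity over disjoint domains, which is raised in [MCV+19] and studied in [MCV+20]. For every class, the teaching cost per copy tends to zero, at a rate that depends only on the size of the class.

Three questions remain. First, the relative errors in the two bounds of Theorem 2 are of order $1/\log\kappa$ and $\sqrt{\log\log\kappa/\log\kappa}$, and we do not know the true second-order term. Second, the upper bounds apply to the class itself, whereas the lower bound concerns its hardest subclass. The example in §3.1 shows that this distinction is necessary, and one can ask which natural classes are as hard as all their subclasses. Third, Theorem 6 shows that the monotone envelope of $\Sigma_{\rm local}\text{-TD}$ is governed by some other parameter, which we have not identified.

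## References

- [CGFS86] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- [CSM+18] Y. Chen, A. Singla, O. Mac Aodha, P. Perona, Y. Yue. Understanding the role of adaptivity in machine teaching: the case of version space learners. *NeurIPS*, 2018.
- [DHS96] M. Dietzfelbinger, J. Hromkovič, G. Schnitger. A comparison of two lower-bound methods for communication complexity. *Theoret. Comput. Sci.*, 1996.
- [Gil22] J. Gilmer. A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.
- [HS26] S. Hanneke, A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478.
- [HWLW17] L. Hu, R. Wu, T. Li, L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.
- [KSZ19] D. Kirkpatrick, H. U. Simon, S. Zilles. Optimal collusion-free teaching. *ALT*, 2019.
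- [LKFS22] G. Li, P. Kamath, D. Foster, N. Srebro. Understanding the eluder dimension. *NeurIPS*, 2022.
- [MCV+19] F. Mansouri, Y. Chen, A. Vartanian, X. Zhu, A. Singla. Preference-based batch and sequential teaching: towards a unified view of models. *NeurIPS*, 2019.
- [MCV+20] F. Mansouri, Y. Chen, A. Vartanian, X. Zhu, A. Singla. Preference-based batch and sequential teaching. arXiv:2010.10012.
- [MSSZ22] F. Mansouri, H. U. Simon, A. Singla, S. Zilles. On batch teaching with sample complexity bounded by VCD. *NeurIPS*, 2022.
- [Saw22] W. Sawin. An improved lower bound for the union-closed set conjecture. arXiv:2211.11504.
- [Sio58] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- [ST25] H. U. Simon, J. A. Telle. The hierarchy of saturating matching numbers. arXiv:2503.14061.
- [Yus23] R. Yuster. Almost $k$-union closed set systems. arXiv:2302.12276.
- [ZLHZ11] S. Zilles, S. Lange, R. Holte, M. Zinkevich. Models of cooperative teaching and learning. *JMLR*, 2011.

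## A Supplementary Materials for §4: Proof of Lemma 3

Write $\mathrm{Ent}$ for Shannon entropy and $\eta$ for the binary entropy function. We use two standard results.

- *Shearer's inequality* [CGFS86]. Let $A$ be a random subset of $Q$. Let $\rho$ be a distribution on sets $R$ under which each element of $Q$ lies in $R$ with probability at least $c$. Then $\sum_R\rho(R)\,\mathrm{Ent}(A\cap R)\ge c\,\mathrm{Ent}(A)$.
- *The minimax theorem* [Sio58]. If a continuous function on a product of two simplices is concave in the first argument and linear in the second, then its max-min equals its min-max.

Step (i) finds a random member of $\mathcal F$ with high entropy on the elements that it rarely contains. Step (ii) is Gilmer's argument [Gil22], which was sharpened in [Saw22] and extended to several sets in [Yus23]. We prove the form that we need.

***Step (i): choosing the distribution.*** Call $R\subseteq P$ *large* if $|R|\ge(1-1/s)|P|$. For a distribution $\pi$ on $\mathcal F$ and a distribution $\rho$ on large sets, put
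$$\Phi(\pi,\rho)=\sum_R\rho(R)\,\mathrm{Ent}(A\cap R),\qquad A\sim\pi.$$
This function is continuous, concave in $\pi$ and linear in $\rho$.

Given $\rho$, let $Q$ be the set of elements that lie in $R\sim\rho$ with probability at least $1-2/s$. By Markov's inequality, $|Q|\ge|P|/2$. So we can choose $\pi$ such that $A\cap Q$ is uniform on at least $M$ sets. Shearer's inequality, applied to $A\cap Q$, gives $\Phi(\pi,\rho)\ge(1-2/s)\log M$.

By the minimax theorem, a single $\pi$ satisfies
$$\mathrm{Ent}(A\cap R)\ge(1-2/s)\log M\qquad\text{for every large }R.\tag{A.1}$$
Fix this $\pi$ and let $R=\{a\in P:\Pr(a\in A)\le s\delta\}$. Since $|A|\le\delta|P|$, Markov's inequality shows that $R$ is large.

***Step (ii): the entropy of the union.*** Put $\gamma=(3s)^{-s}$, so that $s\delta=\gamma/s^2$ and $s\gamma\le1/s$. We first show that, for all $q_1,\dots,q_s\in[0,1]$ and $q=1-\prod_j(1-q_j)$,
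$$\eta(q)\ge\Big(1-\frac1s\Big)^2\sum_{j=1}^s\eta(q_j)\,\mathbf 1[q_i\le\gamma\text{ for all }i\ne j].\tag{A.2}$$
By concavity, $\eta(\theta x)\ge\theta\eta(x)$ for $\theta,x\in[0,1]$. We distinguish three cases.

1. *At least two of the $q_j$ exceed $\gamma$.* The right side of (A.2) is zero.

2. *Only $q_j$ exceeds $\gamma$.* Put $\theta=\prod_{i\ne j}(1-q_i)\ge1-1/s$. Then $\eta(q)=\eta(\theta(1-q_j))\ge\theta\eta(q_j)$, and all other terms of the sum vanish.

3. *None exceeds $\gamma$.* Put $u=\sum_jq_j\le s\gamma$. We may assume $u>0$. Since $u-u^2\le q\le u$,
$$\eta(q)\ge(1-1/s)\,\eta(u)\ge(1-1/s)\,u\log(1/u).$$
On the other hand, $\sum_j\eta(q_j)\le s\,\eta(u/s)\le u\log(es/u)$. Now (A.2) follows from
$$\frac{\log(1/u)}{\log(es/u)}=1-\frac{\log(es)}{\log(es/u)}\ge1-\frac{\log(es)}{\log(1/\gamma)}\ge1-\frac1s.$$

Let $B_1,\dots,B_s$ be independent copies of $A\cap R$, and let $U$ be their union. Order the elements of $R$. For $a\in R$, let $q_{j,a}$ be the conditional probability that $a\in B_j$, given the intersection of $B_j$ with the earlier elements.

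For fixed $a$, the variables $q_{1,a},\dots,q_{s,a}$ are independent and identically distributed, with mean at most $\gamma/s^2$. Each therefore exceeds $\gamma$ with probability at most $1/s^2$. So the $j$-th indicator in (A.2) has expectation at least $1-1/s$, and it is independent of $q_{j,a}$.

The part of $U$ before $a$ is determined by the parts of $B_1,\dots,B_s$ before $a$, and conditioning does not increase entropy. The chain rule and (A.2) thus give
$$\mathrm{Ent}(U)\ge\sum_{a\in R}\mathbb E\,\eta\Big(1-\prod_j(1-q_{j,a})\Big)\ge s\Big(1-\frac1s\Big)^3\sum_{a\in R}\mathbb E\,\eta(q_{1,a})=s\Big(1-\frac1s\Big)^3\mathrm{Ent}(A\cap R).$$
By (A.1), this is at least $s(1-1/s)^3(1-2/s)\log M\ge(s-5)\log M$. Hence $U$ takes at least $M^{s-5}$ values. Each value is the intersection of $R$ with a union of $s$ members of $\mathcal F$, so there are at least $M^{s-5}$ such unions. ∎
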